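# Guaranteed Margins for Minimum-Phase LQG Regulators with an Unknown, Unbounded Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether noise covariances learned from data can protect a feedback loop against errors in the model dynamics. We study the continuous-time LQG problem in which the process noise covariance is unknown and has a prior distribution. The optimal regulator applies the LQR gain to a likelihood-weighted average of Kalman filters. We assume that the model error enters through a left-invertible minimum-phase channel, and that the prior is unbounded along this channel and bounded off it. Unless the relative degree is one, we also impose a shape and tail condition on the prior. We prove that the filter then has zero asymptotic gain from the model error to the estimation error, even when the model error is nonlinear, time-varying and generated by feedback. Hence the regulator keeps the time-averaged mean-square state bounded under every such error that state feedback tolerates with finite gain. When the channel contains the input, it has the LQR gain margin $(1/2,\infty)$, whereas Doyle showed that with a known covariance there is no guaranteed margin. When the model is right, the long-run cost, averaged over the prior, equals that of the LQG regulator that knows the covariance. The filtering property fails for compactly supported priors, and no estimator has it if the channel has a zero in the open right half-plane.

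## I. Introduction

A Kalman filter is usually designed from an inexact model and then placed in a feedback loop. State feedback alone is forgiving, since the linear quadratic regulator (LQR) has gain margin $(1/2,\infty)$ and phase margin $60^\circ$ [1], [2]. Doyle [3] showed that inserting the optimal filter can make the margins arbitrarily small. His filter is told the noise covariance and never revises it. A data-driven filter estimates the covariance from the same signals that the model error corrupts. This article shows that the difference can restore the margins.

### A. Related Works

Earlier work either estimates the noise covariance or designs the loop for robustness.

Covariance estimators include correlation methods [4], autocovariance least squares (ALS) [5], and Bayesian banks of Kalman filters [6]. Recent guarantees for learning the gain assume correct dynamics [7], [8], and under misspecification noise estimation can give a suboptimal filter [9]. Hu et al. [10] apply ALS to an identified discrete-time model. They argue that the estimated covariances absorb the model error and therefore suit the filter better than the true ones. Their bounds concern small identification errors, and a stabilizing feedback is supplied separately. They leave the joint design with LQG control open [10, Remark 2].

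The closest robust design is the loop transfer recovery of Doyle and Stein [11], which adds fictitious noise at the input of a minimum-phase plant. The LQR margins are approached as the noise intensity tends to infinity. The intensity must be chosen in advance, and optimality is lost even when the model is right. Adaptive high-gain schemes [12], [13], supervisory control [14] and active exploration [15] obtain robustness from adaptation laws built for that purpose. Lee et al. [16] show that Doyle-type fragility also makes LQG controllers expensive to learn from offline data.

### B. Motivations

Near instability, a model error produces large innovations. A covariance estimator should read these as strong process noise and so carry out loop transfer recovery unprompted. Three obstacles stand in the way of a proof.

1. The model error is neither white nor exogenous. It depends on the filter through the feedback, and it may grow exponentially.
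2. The likelihood rewards output prediction, whereas the regulator needs the whole state.
3. An overestimated covariance amplifies measurement noise. This enlarges the input, and with it the model error.

### C. Contributions

We analyze the exactly optimal regulator for an unknown covariance, with no added adaptation law, probing or reset. Assumptions 1–4 below state the minimum-phase and prior conditions.

1. Under these assumptions, the mean estimation error energy is at most an arbitrarily small multiple of the model error energy, plus a term linear in time (**Theorem 1**).
2. Under the same assumptions, the regulator inherits the finite-gain robustness of state feedback along the error channel, in the sense of bounded average power. This includes the classical LQR margins (**Theorem 2**, **Corollary 1**). Learning the covariance has no long-run cost under the design model (**Proposition 1**).
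3. The conclusion of Theorem 1 fails for compactly supported priors. It fails for every estimator if the channel has a zero in the open right half-plane (**Theorem 3**).

To our knowledge, such margins were not known for the optimal regulator with an unknown covariance. We work in continuous time, where the classical margins hold. The covariance estimator is Bayesian, and we make no claim about the ALS point estimate.

Section II formulates the problem, and Section III describes the regulator. Section IV states the main results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

*Notations:* $|\cdot|$ is the Euclidean or spectral norm, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $\dagger$ is the Moore–Penrose inverse. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on the system matrices, the true noise statistics and the prior. Further dependence is shown by a subscript, and $a\asymp b$ means $a\lesssim b\lesssim a$.

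## II. Problem Formulation

### A. System Model

The true system is
$$
dx=(Ax+Bu+Ed)\,dt+Q_*^{1/2}dW,\qquad dy=Cx\,dt+dV. \tag{1}
$$
Here $x\in\mathbb R^n$, $Q_*\succeq0$, and $x(0)\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$. The pair $(W,V)$ is a standard Brownian motion for a filtration $\mathcal F_t$, and $x(0)$ is $\mathcal F_0$-measurable. A nonsingular measurement noise covariance can be read from the quadratic variation of $y$, so we normalize it to $I$.

The matrices $A,B,C$ form the designer's model, and $C$ is taken to be exact. The term $Ed$ is the model error, where $E\in\mathbb R^{n\times k}$ has full column rank. The processes $u$ and $d$ are progressively measurable with locally square-integrable paths. In particular, $d$ may depend on the past of $x$ and $u$. The running cost is $x^T\Lambda x+|u|^2$ with $\Lambda\succeq0$.

**Assumption 1.** $(A,C)$ is observable, $(A,B)$ is stabilizable, and $(A,\Lambda^{1/2})$ is detectable.

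**Assumption 2.** The channel $(A,E,C)$ is left-invertible and minimum-phase:
$$
\operatorname{rank}\begin{bmatrix}sI-A&-E\\ C&0\end{bmatrix}=n+k\qquad\text{whenever }\operatorname{Re}s\ge0. \tag{2}
$$

### B. Prior on the Noise Covariance

For $Q\succ0$, let $P_Q\succ0$ be the stabilizing solution of
$$
AP+PA^T-PC^TCP+Q=0, \tag{3}
$$
and put
$$
K_Q=P_QC^T,\qquad A_Q=A-K_QC,\qquad h_Q=\operatorname{tr}(CP_QC^T).
$$
Let $\pi$ be a probability distribution on positive definite matrices with $\int|Q|\,d\pi<\infty$. The *design model* draws $Q$ from $\pi$ and then runs (1) with $d=0$, $Q_*=Q$ and $\Sigma_0=P_Q$. It contains no model error.

**Assumption 3.** $\pi(Q\succeq sEE^T)>0$ for every $s>0$.

**Assumption 4.** For some $\kappa\ge1$, one of the following holds.

(a) $CE$ has full column rank, and $\pi$-almost surely $\zeta^TQ\zeta\le\kappa|\zeta|^2$ for all $\zeta\in\ker E^T$.

(b) There is a random variable $\theta\ge1$, jointly distributed with $Q$, such that
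$$
\kappa^{-1}(I+\theta EE^T)\preceq Q\preceq\kappa(I+\theta EE^T).
$$
The masses $m_j=\pi(2^j\le\theta<2^{j+1})$ satisfy $0<m_{j+1}\le2^{-\beta}m_j$ for all large $j$. Here $\beta=96/\alpha$, where $\alpha$ is the constant of Lemma 4 and depends only on $(A,E,C)$.

**Remark 1.** If $C$ has full column rank, as in both examples of [10], we may take $E=I$. Assumptions 2 and 4(a) are then automatic, and every full-support prior with finite mean is allowed. Case (b) covers all relative degrees. It includes $Q=Q_0+\vartheta EE^T$, where $Q_0$ ranges over a compact set of positive definite matrices and $\vartheta$ is gamma, log-normal, or inverse-gamma with a large shape parameter. Such a prior may be mixed with a point mass of any weight below one.

### C. Problem of Interest

We have three objectives.

1. Determine the optimal regulator for the design model.
2. Bound its estimation error when the data come from (1).
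3. Find the model errors under which its closed loop stays stable.

## III. The Covariance-Learning LQG Regulator

Let $\Gamma$ be the stabilizing solution of $A^T\Gamma+\Gamma A-\Gamma BB^T\Gamma+\Lambda=0$, and let $F=-B^T\Gamma$. The filter below is the continuous-time form of the bank in [6].

**Algorithm 1.**

1. For each $Q$, run the Kalman filter
$$
d\hat x_Q=(A\hat x_Q+Bu)\,dt+K_Q\,d\nu_Q,\qquad d\nu_Q=dy-C\hat x_Q\,dt,\qquad \hat x_Q(0)=0.
$$
2. Update the posterior
$$
\pi_t(dQ)\propto\exp\Big(\int_0^t(C\hat x_Q)^Tdy-\tfrac12\int_0^t|C\hat x_Q|^2ds\Big)\,\pi(dQ).
$$
3. Set $\hat x=\int\hat x_Q\,\pi_t(dQ)$.
4. Apply $u=F\hat x$.

Let $x^u$ solve $\dot x^u=Ax^u+Bu$ with $x^u(0)=0$, and let $y^0=y-\int Cx^u\,dt$. As usual in separation theory, a control is *admissible* if it is adapted to $y^0$ and has finite mean energy on bounded intervals.

**Proposition 1.** Under Assumption 1 and the design model, Algorithm 1 minimizes
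$$
\mathbb E\Big[\int_0^T(x^T\Lambda x+|u|^2)\,dt+x(T)^T\Gamma x(T)\Big]
$$
over admissible controls, for every $T$. Moreover, $\mathbb E|\hat x(t)-\hat x_Q(t)|^2\to0$, where $Q$ is the covariance actually drawn. Thus the long-run average cost equals that of the LQG regulator that knows $Q$. All expectations here include the draw of $Q$.

*Proof.* See Appendix A.

## IV. Performance Analysis

From now on the data come from (1). The true covariance $Q_*$ need not lie in the support of $\pi$.

### A. Estimation under Model Error

**Theorem 1.** Under Assumptions 1–4, for every $\varepsilon>0$ there is $c_\varepsilon<\infty$ such that steps 1–3 of Algorithm 1 satisfy
$$
\mathbb E\int_0^T|x-\hat x|^2dt\ \le\ \varepsilon\,\mathbb E\int_0^T|d|^2dt+c_\varepsilon(1+T) \tag{4}
$$
for all $T$ and all $u,d$ as in Section II-A.

*Proof.* See Appendices B–E.

**Remark 2.** A single filter satisfies (4) for all $\varepsilon$ at once, and no Kalman filter with a fixed $Q\succ0$ does (Theorem 3). This gives a precise meaning to the claim in [10] that learned covariances account for model error. The error need not be small.

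### B. Stability Margins

Let $d$ be a causal functional of $(x,u)$ for which (1) has a unique solution for each input. We say that *state feedback tolerates this error* if there is $\gamma<\infty$ such that
$$
\mathbb E\int_0^\tau\big(|x|^2+|u|^2+|d|^2\big)dt\le\gamma\,\mathbb E\int_0^\tau|u-Fx|^2dt+\gamma(1+T). \tag{5}
$$
This is required for all inputs, all $T$, and all stopping times $\tau\le T$ for which $\int_0^\tau(|x|^2+|u|^2)dt$ is bounded. The constant $\gamma$ may be arbitrarily large.

**Theorem 2.** Let Assumptions 1–4 hold, and suppose that state feedback tolerates the model error. Then the closed loop of (1) and Algorithm 1 has a global weak solution, and every solution satisfies
$$
\sup_{T\ge1}\frac1T\,\mathbb E\int_0^T\big(|x|^2+|u|^2\big)dt<\infty. \tag{6}
$$

**Corollary 1.** Under Assumptions 1–4, (6) holds in each of the following cases.

(a) *Actuator errors.* The range of $B$ lies in that of $E$, and the plant receives $v=\mathcal N(u)$ in place of $u$. The operator $\mathcal N$ is causal, and for some $\eta,g>0$ and all $t$,
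$$
\int_0^t u^Tv\,ds\ge\big(\tfrac12+\eta\big)\int_0^t|u|^2ds,\qquad \int_0^t|v|^2ds\le g^2\int_0^t|u|^2ds. \tag{7}
$$

(b) *Identification errors.* The true matrices are $A'=A+E\Delta_A$ and $B'=B+E\Delta_B$, and $A'+B'F$ is Hurwitz.

*Proof.* See Appendix F for both results.

**Remark 3.** Condition (7) is the one from which the LQR gain and phase margins are obtained [2]. It covers every constant gain in $(1/2,\infty)$ and every time-varying nonlinearity in a sector $[\frac12+\eta,g]$. The regulator does not know $\eta$ or $g$. If $C$ has full column rank and $E=I$, part (b) allows any error in $(A,B)$ for which the LQR gain still stabilizes the true system.

### C. Necessity of the Conditions

**Theorem 3.** Let Assumption 1 hold.

(a) If the rank in (2) drops at some $s$ with $\operatorname{Re}s>0$, then no causal estimator satisfies (4) for every $\varepsilon$.

(b) If Assumption 2 holds and $\pi$ is supported on a compact set of positive definite matrices, then the filter of Algorithm 1 violates (4) for some $\varepsilon$, whatever the constant $c_\varepsilon$.

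*Proof.* See Appendix G.

We do not claim that Assumption 4 is necessary.

## V. Examples

Both examples are closed-form calculations.

### A. Doyle's System

Following [3], take
$$
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=E=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad \Lambda=60\begin{bmatrix}1&1\\1&1\end{bmatrix}.
$$
For the covariance $Q=\Lambda$, the gains are $F=-10\,[1\ \ 1]$ and $K=10\,[1\ \ 1]^T$. With actuator gain $b$, the $4\times4$ closed-loop matrix has determinant $1+100(1-b)$. The loop is therefore unstable at $b=1.02$. By continuity, the same holds for $Q_0=\Lambda+\delta I$ with $\delta>0$ small. No fixed covariance gives an infinite gain margin, because the loop transfer function has relative degree at least three.

Now let $Q=Q_0$ with prior probability $0.999$. Otherwise let $Q=Q_0+\vartheta BB^T$ with $\vartheta$ exponential. The plant $1/(s-1)^2$ has no zeros, and Assumption 4(b) holds. By Corollary 1(a), the optimal regulator satisfies (6) for every $b>1/2$.

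### B. An Integrator with a Pole Error

Take $A=0$, $B=C=E=\Lambda=1$ and $Q_*=10^{-4}$, and let the true pole be $a$. The regulator that uses the true covariance has $F=-1$ and $K=0.01$. Its closed-loop determinant is $0.01-1.01a$, so it is unstable at $a=0.01$. By Corollary 1(b), Algorithm 1 satisfies (6) for every $a<1$, under any prior with finite mean and unbounded support.

## VI. Conclusion

For minimum-phase error channels and priors satisfying Assumptions 3 and 4, the optimal LQG regulator with an unknown noise covariance has the stability margins of state feedback. The guarantee concerns average power, and its constants may be large when the prior gives little weight to large covariances. The exact filter uses an infinite bank. Open questions include finite implementations, point estimators such as ALS, and unstructured priors when $C$ lacks full column rank.

## VII. Appendix

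We use the standard fact that $P_Q$ is the least steady-state error covariance among stable observers. It implies that $P_Q$ is monotone in $Q$, that $P_{cQ}\preceq cP_Q$ for $c\ge1$, and that $|P_Q|\lesssim1+|Q|$.

### A. Proof of Proposition 1

The processes $\hat x_Q-x^u$ and $\pi_t$ depend only on $y^0$. Under the design model, Bayes' formula shows that $\hat x$ is the conditional mean of $x$ given $y^0$, and $x-\hat x$ does not depend on $u$. Completing the square writes the cost as a constant plus $\mathbb E\int_0^T|u-Fx|^2dt$. This is another constant plus $\mathbb E\int_0^T|u-F\hat x|^2dt$, which proves optimality.

Since $\hat x_Q$ is the conditional mean given $y^0$ and $Q$,
$$
\mathbb E|\hat x-\hat x_Q|^2=\mathbb E|x-\hat x|^2-\mathbb E\operatorname{tr}P_Q .
$$
It suffices to find estimators whose limiting error is arbitrarily close to $\mathbb E\operatorname{tr}P_Q$.

Let $J(L,Q)\lesssim_L1+|Q|$ be the steady-state mean-square error of the observer with stabilizing gain $L$. Fix one such gain $L_0$. Define $L(K_Q)$ by rounding $K_Q$ to a fine net on a large compact set of stabilizing gains, and by $L_0$ outside that set. Dominated convergence makes $\mathbb EJ(L(K_Q),Q)$ as close to $\mathbb E\operatorname{tr}P_Q$ as desired.

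Given $Q$, the innovation of the observer $L_0$ is asymptotically stationary and ergodic. Its canonical spectral factor is $I+C(sI-A+L_0C)^{-1}(K_Q-L_0)$. By observability, the whole record $y^0$ determines $K_Q$ almost surely, as in [4].

Hence, for large $t_0$, some function $\hat L$ of the record on $[0,t_0]$ has the same finite range as $L(K_Q)$ and equals it with probability close to one. The observer that uses $\hat L$ after $t_0$ has limiting error $\mathbb EJ(\hat L,Q)$. This is close to $\mathbb EJ(L(K_Q),Q)$ because $|Q|$ is integrable. ∎

### B. Likelihood Estimates

Put $D_t=\int_0^t|d|^2ds$ and $\bar D=\mathbb ED_T$. In proving (4) we may assume $\bar D<\infty$. Let $e_Q=x-\hat x_Q$ and $\bar e=x-\hat x$. Then
$$
de_Q=(A_Qe_Q+Ed)\,dt+Q_*^{1/2}dW-K_Q\,dV,\qquad d\nu_Q=Ce_Q\,dt+dV. \tag{8}
$$
Write $e_Q=e_Q^d+e_Q^0$, where $e_Q^d$ is the zero-state response to $d$. The part $e_Q^0$ is a centered Gaussian process that does not depend on $d$ or $u$. Define
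$$
\ell_Q(t)=\tfrac12\int_0^t|Ce_Q|^2ds+\int_0^t(Ce_Q)^TdV,\qquad S_t=-\log\int e^{-\ell_Q(t)}\,\pi(dQ).
$$
Cancelling a factor that does not depend on $Q$ gives $\pi_t(dQ)=e^{S_t-\ell_Q(t)}\pi(dQ)$. For any two covariances,
$$
d(e_Q-e_{Q'})=A_{Q'}(e_Q-e_{Q'})\,dt+(K_{Q'}-K_Q)\,d\nu_Q. \tag{9}
$$

**Lemma 1.**

(a) If $Q'\succ Q$, then $\ell_{Q'}(t)\le\ell_Q(t)+\frac12(h_{Q'}-h_Q)t$.

(b) If $Q\succeq sEE^T$, then $\int_0^t|Ce_Q^d|^2\le D_t/s$.

(c) Under Assumption 3, for every $\varepsilon>0$ there is $c_\varepsilon$ such that $\mathbb ES_T\le\varepsilon\bar D+c_\varepsilon(1+T)$.

*Proof.* (a) Let $H=P_{Q'}-P_Q$ and $f=e_Q-e_{Q'}$. Subtracting the Riccati equations gives
$$
A_{Q'}H+HA_{Q'}^T+HC^TCH+(Q'-Q)=0,
$$
so $H\succ0$. By (9) and Itô's formula,
$$
0\le f^TH^{-1}f\le 2\int_0^t(Cf)^Td\nu_Q-\int_0^t|Cf|^2ds+(h_{Q'}-h_Q)t.
$$
The two integral terms together equal $2(\ell_Q-\ell_{Q'})$.

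(b) Let $e=e_Q^d$ and $\lambda=P_Q^{-1}e$. By (3),
$$
\tfrac{d}{dt}\,e^TP_Q^{-1}e=-|Ce|^2-\lambda^TQ\lambda+2\lambda^TEd\le-|Ce|^2+|d|^2/s.
$$

(c) Take $s=1/\varepsilon$. Assumption 3, applied with $2s$, yields $\delta,h,m>0$ such that $Q^-=sEE^T+\delta I$ satisfies $\pi(Q\succ Q^-,\ h_Q\le h)\ge m$. By (a),
$$
S_T\le\ell_{Q^-}(T)+hT/2+\log(1/m).
$$
By (b), $\mathbb E\ell_{Q^-}(T)=\frac12\mathbb E\int_0^T|Ce_{Q^-}|^2\le\varepsilon\bar D+c_\varepsilon T$. The negative part of $S_T$ is integrable because $\mathbb Ee^{-S_T}\le1$. ∎

The next lemma passes from output prediction to state estimation. It bounds the posterior size of recent innovations by the recent increase of $S_t$.

**Lemma 2.** Let Assumption 3 hold. Let $\phi_Q$ be deterministic matrix functions with $|\phi_Q(r)|\le be^{-\mu r}$, where $\mu>0$. Put $G_Q(t)=\int_0^t\phi_Q(t-s)\,d\nu_Q(s)$. Then
$$
\mathbb E\int_0^T\!\!\int|G_Q(t)|^2\,\pi_t(dQ)\,dt\lesssim_{b,\mu}T+\mathbb ES_T.
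$$

*Proof.* Fix $s<t$ and deterministic vector functions $g_Q$ with $\int_s^t|g_Q|^2\le1$. Put $\xi_Q=\int_s^tg_Q^Td\nu_Q$. For real $a$, the variable
$$
\exp\Big(a\xi_Q-\tfrac{a^2}2\int_s^t|g_Q|^2-\ell_Q(t)+\ell_Q(s)\Big)
$$
is the stochastic exponential of $\int_s^t(ag_Q-Ce_Q)^TdV$. Its conditional mean given $\mathcal F_s$ is at most one. Taking $a=0$, integrating against $\pi_s$ and using Jensen's inequality shows that $\mathbb ES_t$ is nondecreasing. Averaging instead over $a\sim\mathcal N(0,\frac12)$ gives
$$
\mathbb E\big[e^{\xi_Q^2/4-\ell_Q(t)+\ell_Q(s)}\,\big|\,\mathcal F_s\big]\le\sqrt2. \tag{10}
$$
We also have
$$
\int e^{\xi_Q^2/4}d\pi_t=e^{S_t-S_s}\int e^{\xi_Q^2/4-\ell_Q(t)+\ell_Q(s)}d\pi_s.
$$
Taking logarithms and applying Jensen's inequality twice yields
$$
\mathbb E\int\xi_Q^2\,d\pi_t\le4\,\mathbb E(S_t-S_s)+2\log2. \tag{11}
$$

Split $G_Q(t)$ into the contributions of the lags in $[l,l+1)$, for $l\ge0$. Each entry of the $l$-th piece is $be^{-\mu l}$ times a variable $\xi_Q$ for the interval $[(t-l-1)_+,t]$. The Cauchy–Schwarz inequality and (11) give
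$$
\mathbb E\int|G_Q(t)|^2d\pi_t\lesssim_{b,\mu}\sum_{l\ge0}e^{-\mu l}\big(1+\mathbb ES_t-\mathbb ES_{(t-l-1)_+}\big).
$$
The integral over $[0,T]$ of the difference in the $l$-th term is at most $(l+1)\mathbb ES_T$. ∎

Since $\hat x_Q-x^u=\int_0^te^{A(t-s)}K_Q\,d\nu_Q$, (10) also gives $\mathbb E[e^{-\ell_Q}|\hat x_Q-x^u|]\lesssim_t1+|Q|$. Thus $\hat x$ is well defined for every prior with finite mean.

The last lemma of this subsection is a form of Duncan's identity [17].

**Lemma 3.** We have $\mathbb E\int_0^T|C\bar e|^2dt\le2\,\mathbb ES_T$. Equality holds if $\pi$ is supported on a compact set of positive definite matrices.

*Proof.* On such a set, integration by parts in (8) bounds $\sup_Q|e_Q(t)|$ in $L^2$, uniformly for $t\le T$. The stochastic Fubini theorem gives $d(e^{-S})=-e^{-S}(C\bar e)^TdV$. Hence $S_T=\frac12\int_0^T|C\bar e|^2dt+\int_0^T(C\bar e)^TdV$, and equality follows. For general $\pi$, condition the prior on $N^{-1}I\preceq Q\preceq NI$ and let $N\to\infty$. Use Fatou's lemma on the left and monotone convergence for the unnormalized likelihood on the right. ∎

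### C. Proof of Theorem 1 under Assumption 4(a)

We use the projection that underlies unknown-input observers [18]. Let $R=E(CE)^\dagger$ and $\Pi=I-RC$, so that $\Pi E=0$. If $\Pi A\xi=s\xi$ and $C\xi=0$, then $(sI-A)\xi$ lies in the range of $E$. By (2), the pair $(\Pi A,C)$ is therefore detectable.

Choose $L$ such that $A_o=\Pi A-LC$ is Hurwitz, and put $L_o=\Pi AR+L(I-CR)$. Then $\Pi A=A_o\Pi+L_oC$. Let $N_Q=L_o-\Pi K_Q$ and $X=\Pi P_Q\Pi^T$. Multiplying (3) by $\Pi$ and $\Pi^T$ gives
$$
N_QN_Q^T=A_oX+XA_o^T+L_oL_o^T+\Pi Q\Pi^T.
$$
Let $Y\succ0$ solve $A_o^TY+YA_o=-I$. Since $X\succeq0$,
$$
\operatorname{tr}(YN_QN_Q^T)\le\operatorname{tr}\big(Y(L_oL_o^T+\Pi Q\Pi^T)\big)\lesssim1.
$$
The last step uses Assumption 4(a) and $E^T\Pi^T=0$. So $N_Q$ is uniformly bounded.

From (8),
$$
d(\Pi e_Q)=A_o\Pi e_Q\,dt+\Pi Q_*^{1/2}dW-L_o\,dV+N_Q\,d\nu_Q.
$$
Thus $\Pi e_Q$ is the sum of a process of bounded variance that does not depend on $Q$ and a process covered by Lemma 2. Since $\bar e=\Pi\bar e+RC\bar e$, Lemmas 2 and 3 give
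$$
\mathbb E\int_0^T|\bar e|^2dt\lesssim T+\mathbb ES_T.
$$
Lemma 1(c) completes the proof. ∎

### D. Estimates for High-Gain Filters

Let $\bar Q_j=I+2^jEE^T$ and $h_j=h_{\bar Q_j}$, and define
$$
\mathcal Q_j=\{Q:(4\kappa)^{-1}\bar Q_j\preceq Q\preceq4\kappa\bar Q_j\},\qquad M_Q=P_Q^{-1/2}A_QP_Q^{1/2}.
$$
By (3),
$$
-(M_Q+M_Q^T)=P_Q^{1/2}C^TCP_Q^{1/2}+P_Q^{-1/2}QP_Q^{-1/2}. \tag{12}
$$

**Lemma 4.** Under Assumptions 1 and 2, there are $\alpha,\rho\in(0,1)$ depending only on $(A,E,C)$, and $\mu>0$, such that for all $j\ge0$ and $Q\in\mathcal Q_j$,
$$
|P_Q|\lesssim2^{(1-\alpha)j},\qquad h_Q\asymp h_j\asymp2^{\rho j},\qquad |M_Q|\lesssim h_j,\qquad |e^{M_Qt}|\lesssim e^{-\mu t}.
$$

*Proof.* *Step 1: $P_{I+\theta EE^T}=o(\theta)$.* This is due to Kwakernaak and Sivan [19], and we include a proof. Let $X$ be a limit point of the bounded family $P_{I+\theta EE^T}/\theta$ as $\theta\to\infty$. Dividing (3) by $\theta$ gives
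$$
CX=0,\qquad \Upsilon:=AX+XA^T+EE^T\succeq0.
$$
Let $\mathcal V$ be the range of $X$. If $\zeta\perp\mathcal V+\operatorname{range}E$, then $\zeta^T\Upsilon\zeta=0$, so $XA^T\zeta=\Upsilon\zeta=0$. Hence $A\mathcal V\subset\mathcal V+\operatorname{range}E$, and some $A+E\Phi$ leaves $\mathcal V$ invariant.

Suppose $\mathcal V\ne\{0\}$. Since $C\mathcal V=\{0\}$, (2) makes the restriction $A_{\mathcal V}$ of $A+E\Phi$ Hurwitz for every such $\Phi$. This forces $\mathcal V\cap\operatorname{range}E=\{0\}$, for otherwise a rank-one change of $\Phi$ would make $\operatorname{tr}A_{\mathcal V}$ positive. Multiply $\Upsilon$ on the left by a projection onto $\mathcal V$ that annihilates $E$, and on the right by its transpose. This gives $A_{\mathcal V}X+XA_{\mathcal V}^T\succeq0$ with $X\succ0$ on $\mathcal V$, a contradiction. So $X=0$.

*Step 2: the poles lie in a sector.* Let $\chi_Q(s)=\det(sI-A_Q)$. The return difference identity gives
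$$
|\chi_Q(\mathrm i\omega)|^2=\det Q\,\det\big[(\mathrm i\omega I-A)^*Q^{-1}(\mathrm i\omega I-A)+C^TC\big].
$$
On $\mathcal Q_j$ we have $Q^{-1}\asymp(I-EE^\dagger)+2^{-j}EE^\dagger$ in the semidefinite order. Hence
$$
|\chi_Q(\mathrm i\omega)|^2\asymp2^{jk}\sum_{l=0}^k2^{-jl}\gamma_l(\omega), \tag{13}
$$
where the $\gamma_l$ are fixed nonnegative polynomials. By (2), $\gamma_0$ has no real zero.

It follows that $|\chi_Q(\mathrm i\omega')|\lesssim|\chi_Q(\mathrm i\omega)|$ whenever $|\omega'-\omega|\le1+|\omega|$. For bounded $\omega$, this holds because $\gamma_0$ is bounded below. For large $|\omega|$, each nonzero $\gamma_l$ is comparable to a power of $|\omega|$. Markov's inequality for polynomials now gives
$$
|\chi_Q'(\mathrm i\omega)/\chi_Q(\mathrm i\omega)|\lesssim(1+|\omega|)^{-1}.
$$
Let $\sigma$ be an eigenvalue of $A_Q$. All eigenvalues are stable, so at $\omega=\operatorname{Im}\sigma$ the real part of $\chi_Q'/\chi_Q$ is at least $1/|\operatorname{Re}\sigma|$. Therefore
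$$
1+|\sigma|\lesssim|\operatorname{Re}\sigma|\le-\operatorname{tr}A_Q=h_Q-\operatorname{tr}A. \tag{14}
$$
By (13) at $\omega=0$, the product of the $|\sigma|$ tends to infinity with $j$. Hence $h_j\to\infty$.

*Step 3: the bounds.* The matrix $P_{I+\theta EE^T}$ is a semialgebraic function of $\theta$. By Puiseux's theorem, a positive semialgebraic function is asymptotic to a constant times a power of $\theta$. Applying this to $\operatorname{tr}P$ and $\operatorname{tr}(CPC^T)$, with Steps 1 and 2, gives $\alpha$ and $\rho$. The bounds extend to $\mathcal Q_j$ because $P_Q\asymp P_{\bar Q_j}$.

By (12), $|M_Q+M_Q^T|\le-2\operatorname{tr}A_Q\lesssim h_j$. In a Schur form of $M_Q$, this bounds the entries above the diagonal, and (14) bounds the diagonal. So $|M_Q|\lesssim h_j$.

Finally, $e^{M_Qt}$ is a contraction by (12), and (14) bounds the spectral radius of $e^{M_Q}$ away from one. Contractions with such a spectral radius form a compact set, so their powers decay at a uniform geometric rate. ∎

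Put $I_Q(t)=\int_0^t|Ce_Q^0|^2ds$.

**Lemma 5.** Under Assumptions 1 and 2, the following hold for all $j$, all $Q\in\mathcal Q_j$, all $t\ge0$ and all $q\ge1$.

(a) $|e_Q^d(t)|^2\lesssim2^{-\alpha j}\int_0^te^{-\mu(t-s)}|d(s)|^2ds$.

(b) $|e_Q^0(t)|^2\le Y_j(t)$, where $Y_j$ does not depend on $Q$ and $\|Y_j(t)\|_q\lesssim_q2^{(1-\alpha)j}h_j$.

(c) $\|I_Q(t)\|_q\lesssim_qh_jt$, and $\mathbb Ee^{-I_Q(t)/32}\lesssim e^{-c_0h_jt}$ for a constant $c_0>0$.

*Proof.* We drop the subscript $Q$. If $NN^T\lesssim-(M+M^T)$, then $\int_0^\infty e^{Mr}NN^Te^{M^Tr}dr\lesssim I$. Splitting into unit intervals and using Lemma 4 improves this to
$$
\int_0^\infty e^{\mu r}|e^{Mr}N|^2dr\lesssim1. \tag{15}
$$

(a) By (12), the bound (15) applies to $N=2^{j/2}P^{-1/2}E$. Use the Cauchy–Schwarz inequality and $|P|\lesssim2^{(1-\alpha)j}$.

(b) The process $z=P^{-1/2}e^0$ solves $dz=Mz\,dt+N\,dU$, where $U=(W,V)$ and $N=[P^{-1/2}Q_*^{1/2},\,-P^{1/2}C^T]$. Since $Q_*\lesssim Q$, (15) applies to this $N$, and $|N|^2\lesssim h_j$. Let $O$ solve $dO=-h_jO\,dt+dU$ with $O(0)=0$. Then
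$$
\tfrac{d}{dt}(z-NO)=M(z-NO)+(M+h_jI)NO,
$$
and therefore
$$
|z(t)|^2\lesssim|x(0)|^2+h_j|O(t)|^2+h_j^2\int_0^te^{-\mu(t-s)}|O(s)|^2ds.
$$
The right side does not depend on $Q$. Its $L^q$ norm is $\lesssim_qh_j$, because $O$ is Gaussian with variance $\lesssim1/h_j$. Multiplying by the bound on $|P|$ proves (b).

(c) The covariance of $z(s)$ is $\lesssim I$, so $\mathbb E|Ce^0(s)|^2\lesssim h_j$. Gaussian moment bounds and Minkowski's inequality give the first claim.

For the second claim, consider the part of $Ce^0$ driven by $V$. Up to sign, its impulse response is $\Theta(r)=CP^{1/2}e^{Mr}P^{1/2}C^T$. We have $\operatorname{tr}\Theta(0)=h_Q$ and $|\operatorname{tr}\Theta'(r)|\lesssim h_j^2$. Thus $|\Theta(r)|\gtrsim h_j$ on an initial interval of length $\asymp1/h_j$. The covariance operator of this part on $L^2[0,t]$ therefore has trace at least $ch_jt-c'$, for constants $c,c'>0$.

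The eigenvalues $\lambda_l$ of this operator are at most $4$. Indeed, $\dot e=A_Qe-K_Qv$ implies $\frac d{dt}e^TP^{-1}e\le-|Ce|^2-2(Ce)^Tv$, so the gain from $v$ to $Ce$ is at most $2$. The other, independent parts of $e^0$ only increase the covariance. Hence
$$
\mathbb Ee^{-I_Q(t)/32}\le\prod_l(1+\lambda_l/16)^{-1/2}\lesssim e^{-c_0h_jt}.\qquad ∎
$$

### E. Proof of Theorem 1 under Assumption 4(b)

We regard $\pi$ and $\pi_t$ as laws of the pair $(Q,\theta)$. Let $\mathcal S_j=\{2^j\le\theta<2^{j+1}\}$ and $p_j(t)=\pi_t(\mathcal S_j)$. On $\mathcal S_j$ we have $\kappa^{-1}\bar Q_j\preceq Q\preceq2\kappa\bar Q_j$.

*Step 1: a large covariance has little weight unless the model error is large.* We use fractional powers of likelihood ratios, as in the theory of posterior concentration [20]. Fix $t\in(0,T]$ and a large $j$, and let $i=\lceil(1-\alpha/2)j\rceil$. Then
$$
h_i/h_j\lesssim2^{-\rho\alpha j/2},\qquad m_j/m_i\lesssim2^{-48j}. \tag{16}
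$$
Let $\eta\in(0,1)$ be chosen below. The constants $c_1,c_2$ will not depend on $\eta$, $j$ or $t$.

After congruence by $\bar Q_j^{-1/2}$, the covariances in $\mathcal S_j$ lie in a fixed compact set. So there is a finite set of matrices $Q^+\in\mathcal Q_j$, of size independent of $j$, such that each covariance $Q$ in $\mathcal S_j$ satisfies $Q\prec Q^+\preceq(1+\eta)Q$ for one of them. In that case $h_{Q^+}-h_Q\le\eta h_Q$. The matrix $Q^-=(2\kappa)^{-1}\bar Q_i$ belongs to $\mathcal Q_i$ and lies strictly below every covariance in $\mathcal S_i$.

We abbreviate the subscripts $Q^\pm$ by $\pm$. Applying Lemma 1(a) to the numerator and the denominator of $p_j$ gives
$$
p_j(t)\le\frac{m_j}{m_i}\,e^{c_1(\eta h_j+h_i)t}\sum_{Q^+}e^{\ell_-(t)-\ell_+(t)}. \tag{17}
$$

Let $J_\pm=\int_0^t|Ce_\pm|^2ds$, and let $Z$ be the stochastic exponential of $\frac14\int_0^t(Ce_--Ce_+)^TdV$. Then $\mathbb EZ\le1$ and
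$$
e^{(\ell_--\ell_+)/4}\le Z\,e^{(3J_--J_+)/16}.
$$
Define the events
$$
\mathcal A=\{D_t\le\eta2^ih_jt\},\qquad \mathcal B=\{I_-(t)\le\eta h_jt\}.
$$
On $\mathcal A\cap\mathcal B$, Lemma 1(b) gives $J_-\le c_2\eta h_jt$ and $J_+\ge\frac12I_+(t)-c_2\eta h_jt$. By the Cauchy–Schwarz inequality and Lemma 5(c),
$$
\mathbb E\big[e^{(\ell_--\ell_+)/8};\,\mathcal A\cap\mathcal B\big]\lesssim e^{(c_2\eta/8-c_0/2)h_jt}.
$$

Fix $\eta$ so that $(2c_1+c_2)\eta\le4c_0$, and take $j$ large enough that $h_i\le\eta h_j$. Raising (17) to the power $1/8$ and using (16) gives
$$
\mathbb E[p_j(t)^{1/8};\,\mathcal A\cap\mathcal B]\lesssim2^{-6j}.
$$
Lemma 5(c) also gives $\mathbb P(\mathcal B^c)\lesssim_q(h_i/h_j)^q$, which is $\lesssim2^{-6j}$ for a large fixed $q$. Since $p_j\le1$,
$$
\mathbb E[p_j(t)^2;\,\mathcal A]\lesssim2^{-6j}. \tag{18}
$$

*Step 2: noise amplification.* Take $q=8/\alpha$. On $\mathcal A$, use (18), the Cauchy–Schwarz inequality and $\|Y_j\|_2\lesssim2^{2j}$. On $\mathcal A^c$, use the inequalities of Hölder and Markov. This gives
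$$
\mathbb E[p_j(t)Y_j(t)]\lesssim2^{-j}+2^{(1-\alpha)j}h_j\Big(\frac{\bar D}{2^ih_jt}\Big)^{1-1/q}\lesssim2^{-j}+2^{-\alpha j/4}\Big(\frac{\bar D}t\Big)^{1-1/q}.
$$
The second step uses $2^{(1-\alpha)j-i}\le2^{-\alpha j/2}$ and $(2^ih_j)^{1/q}\lesssim2^{\alpha j/4}$. Hence, for every large $j_0$,
$$
\mathbb E\int_0^T\sum_{j\ge j_0}p_jY_j\,dt\lesssim T+T^{1/q}\bar D^{1-1/q}. \tag{19}
$$

*Step 3: conclusion.* By Jensen's inequality, $|\bar e|^2\le\int|e_Q|^2d\pi_t$. For the large covariances, Lemma 5(a), (b) and (19) give
$$
\mathbb E\int_0^T\!\!\int_{\theta\ge2^{j_0}}|e_Q|^2d\pi_t\,dt\lesssim2^{-\alpha j_0}\bar D+T+T^{1/q}\bar D^{1-1/q}.
$$
On $\{\theta<2^{j_0}\}$ the gains $K_Q$ are bounded. Take $Q'=\bar Q_{j_0}$ in (9). Then Lemma 2 applies to $e_Q-e_{Q'}$ on this set, and Lemma 5 applies to $e_{Q'}$. For some constant $c(j_0)$,
$$
\mathbb E\int_0^T\!\!\int_{\theta<2^{j_0}}|e_Q|^2d\pi_t\,dt\lesssim2^{-\alpha j_0}\bar D+c(j_0)(T+\mathbb ES_T).
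$$
First choose $j_0$ to make $2^{-\alpha j_0}$ small. Then apply Lemma 1(c) with a parameter that is small compared with $1/c(j_0)$. Finally, apply Young's inequality to $T^{1/q}\bar D^{1-1/q}$. The total coefficient of $\bar D$ can thus be made smaller than $\varepsilon$, which proves (4). ∎

### F. Proofs of Theorem 2 and Corollary 1

Let $\tau_N$ be the minimum of $T$ and the first time at which $\int_0^t(|x|^2+|u|^2)ds=N$. The errors and the posterior depend causally on $(d,W,V,x(0))$ alone. Theorem 1, applied to $d\,\mathbf 1_{[0,\tau_N]}$, therefore gives
$$
\mathbb E\int_0^{\tau_N}|\bar e|^2dt\le\varepsilon\,\mathbb E\int_0^{\tau_N}|d|^2dt+c_\varepsilon(1+T).
$$
The right side is finite by (5). Substitute $u-Fx=-F\bar e$ in (5), and choose $\varepsilon$ with $\gamma|F|^2\varepsilon\le1$. We obtain
$$
\mathbb E\int_0^{\tau_N}(|x|^2+|u|^2)\,dt\le\gamma(1+|F|^2c_\varepsilon)(1+T).
$$
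Letting $N\to\infty$ proves (6) and shows that $\mathbb P(\tau_N<T)\to0$.

For existence, start from a measure under which $y^0$ is a Brownian motion independent of $(W,x(0))$. The process $\hat x-x^u$ is an explicit functional of $y^0$. It is locally square-integrable, because on bounded intervals Wiener measure is equivalent to the law of $y^0$ in the design model. A linear differential equation then determines $u$, and the state equation determines $x$. Girsanov's theorem adds the drift $C(x-x^u)$ to $y^0$ up to time $\tau_N$. Since $\mathbb P(\tau_N<T)\to0$ under the resulting measures, the density is a martingale and the solution is global. This proves Theorem 2.

For Corollary 1(a), we have $d=E^\dagger B(v-u)$. Put $f=Fx-u$. The control Riccati equation gives
$$
2x^T\Gamma(Ax+Bv)=-x^T\Lambda x+|u|^2-2u^Tv+|f|^2+2f^T(u-v).
$$
Itô's formula, (7) and Young's inequality yield
$$
\mathbb E\int_0^\tau(x^T\Lambda x+\eta|u|^2)\,dt\lesssim_{\eta,g}\mathbb E\int_0^\tau|f|^2dt+1+T.
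$$
By detectability, some $Y\succ0$ and $c$ satisfy $2x^TY(Ax+Bv)\le-|x|^2+c(x^T\Lambda x+|v|^2)$. Applying Itô's formula to $x^TYx$, together with the second inequality in (7), gives (5).

For part (b), we have $d=\Delta_Ax+\Delta_Bu$, and the drift of $x$ is $(A'+B'F)x-B'f$. A quadratic Lyapunov function for $A'+B'F$ gives (5). ∎

### G. Proof of Theorem 3

(a) Take $u=0$. Choose a nonzero pair $(\xi,\delta)$ with $(sI-A)\xi=E\delta$ and $C\xi=0$, real if $s$ is real. Since $E$ is injective, $\xi\ne0$. Put $\xi_t=\operatorname{Re}(\xi e^{st})$ and $d_t=\operatorname{Re}(\delta e^{st})$.

The system with error $d$ and initial state $a+\xi_0$ has the same output as the system with no error and initial state $a$. Their states differ by $\xi_t$. Let $\varphi$ be the density of $x(0)$. For any estimator, the sum of the left sides of (4) under the errors $0$ and $d$ is at least
$$
\frac12\int\min\{\varphi(a),\varphi(a+\xi_0)\}\,da\int_0^T|\xi_t|^2dt\ \gtrsim\ e^{2T\operatorname{Re}s},\qquad T\ge1.
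$$
On the other hand, $D_T\lesssim e^{2T\operatorname{Re}s}$. This contradicts (4) for small $\varepsilon$ and large $T$.

(b) Choose $Q^+$ strictly above the whole support of $\pi$. Lemma 1(a) gives $S_T\ge\ell_{Q^+}(T)-h_{Q^+}T/2$. For a constant deterministic $d$, Lemma 3 then gives
$$
\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T|C\bar e|^2dt\ge|CA_{Q^+}^{-1}Ed|^2-h_{Q^+}.
$$
By (2) at $s=0$, the matrix $CA_{Q^+}^{-1}E$ is injective. Letting $|d|\to\infty$ contradicts (4) for small $\varepsilon$. ∎
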